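# What the Distribution of One Off-Diagonal Scattering Matrix Element Determines in Chaotic Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic scatterer is usually observed through only a few of its channels. In the Heidelberg approach, the distribution of an off-diagonal scattering-matrix element $S_{ab}$ is known exactly as a function of the couplings of all channels. We ask whether this relation can be inverted. For finitely many channels and uniform absorption, we prove that the distribution of the complex amplitude $S_{ab}$ determines the symmetry class (orthogonal or unitary), the number of channels, all transmission coefficients and the absorption strength. In the orthogonal class we assume that neither observed channel is perfectly coupled. If these two imperfect couplings are known, more is true in that class: for every isotropic ensemble, the distribution of $S_{ab}$ determines the joint distribution of $S_{aa}$, $S_{ab}$ and $S_{bb}$. This fails for two perfect couplings. For the orthogonal Heidelberg ensemble we also express this joint distribution through one elementary function.

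---

Most scattering experiments give access to a small part of the scattering matrix ($S$ matrix). A microwave billiard is probed by two antennas while power leaks out elsewhere, and a compound nucleus is observed in one reaction while it decays through many others. The unobserved channels nevertheless shape the fluctuations of the measured amplitude. Here we ask how much of the scatterer is fixed by the distribution of a single transmission amplitude.

In the Heidelberg approach [1], the Hamiltonian of the scattering center is an $N\times N$ matrix from the Gaussian orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble, coupled to $M\ge2$ channels. For $N\to\infty$ the $S$ matrix at fixed energy follows the Poisson kernel [2,3]. We take this as the definition of the ensemble:

$$S=r+tS_0(1+rS_0)^{-1}t,\qquad r=\mathrm{diag}\sqrt{1-T_c},\quad t=\mathrm{diag}\sqrt{T_c}.\tag{1}$$

Here $S_0$ belongs to the corresponding circular ensemble, and $0<T_c\le1$ are the transmission coefficients. The phases of the average $S$ matrix have been removed. They multiply $S_{ab}$ by a constant phase factor, which we allow to be unknown. Absorption of strength $\gamma\ge0$ is the limit $n\to\infty$ of $n$ further channels with $T=\gamma/n$ [4]. These are not counted in $M$.

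We call $a\ne b$ the antennas and the other $m=M-2$ channels hidden, and we put

$$\kappa=r_ar_b,\qquad \Sigma=r_a^2+r_b^2,\qquad P=T_aT_b=1-\Sigma+\kappa^2 .$$

Let $B$ be the $2\times2$ block of $S$ belonging to the antennas, and let $s$ be the same block when both are perfectly coupled. With $r,t$ restricted to $a,b$, Eq. (1) gives

$$B=r+ts(1+rs)^{-1}t,\qquad S_{ab}=\frac{\sqrt P\,s_{12}}{\det(1+rs)}.\tag{2}$$

For $\beta=1$ the matrix $s$ is *isotropic*: it is symmetric, $\|s\|\le1$, and its law is invariant under $s\to UsU^T$ for unitary $U$. An isotropic law is equivalent to a law of the reflection eigenvalues $R_1\ge R_2$ of $ss^\dagger$.

The direct problem is well understood. The diagonal elements were treated in [5]. Kumar *et al.* [6,7] obtained the distributions of the real and imaginary parts of $S_{ab}$ and showed that they differ for $\beta=1$. The bivariate distribution and the cross sections followed in [8]. Recent work covers symplectic symmetry, partly broken time-reversal invariance [9] and the Ericson transition [10]; see [11] for a review. For $\beta=1$ the reflection eigenvalues are known in elementary form for two ports with uniform absorption [4]. For arbitrary barriers in one lead, Jarosz, Vidal and Kanzieper [12] expressed their density as a hypergeometric function of two matrix arguments, and left a transparent algebraic form for $\beta=1$ open. In experiments the hidden channels are modeled by an ansatz, for instance by equivalent fictitious channels [10], and the antennas are removed with the help of the whole measured block [13]. To our knowledge, it has not been asked whether the distribution of $S_{ab}$ determines either of them.

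We prove three results.

**(i)** *Consider all ensembles with finite $M$ and $\gamma\ge0$ that have either $\beta=2$, or $\beta=1$ and $T_a,T_b<1$. Within this family, the law of the complex number $S_{ab}$, even if given only up to a rotation, determines $\beta$, $M$, $\gamma$, the unordered pair $\{T_a,T_b\}$ and all hidden $T_c$ with their multiplicities. Among the ensembles with $\beta=2$, the law of the real part, of the imaginary part or of the cross section suffices.*

**(ii)** *Let $0<r_a,r_b<1$ be given, and let $s$ in Eq. (2) be any isotropic random matrix. Then the law of $S_{ab}$ determines the law of $s$, and hence that of $B$.*

**(iii)** *For $\beta=1$, arbitrary hidden channels and $\gamma\ge0$, the law of $s$ is given by the elementary function in Eq. (8).*

Our tool is the logarithmic potential of the distribution. For $\beta=1$ it is a weighted Radon transform of the law of $(R_1,R_2)$, in which the phase of $S_{ab}$ supplies the slope of the lines. Thus the anisotropy found in [6] is what makes the inversion (ii) possible.

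We begin with $\beta=2$. The phase of $S_{ab}$ is uniform, so the laws of its real part, its imaginary part and $\sigma_{ab}=|S_{ab}|^2$ carry the same information. We use the result of [6], which in the variables $\lambda_1=1+2x$, $\lambda_2=1-2\mu$ reads

$$\langle J_0(k\sqrt{\sigma_{ab}})\rangle=1-\frac{k^2}4\int_0^\infty\!dx\int_0^1\!d\mu\,\prod_{c=1}^M\frac{1-T_c\mu}{1+T_cx}\;\frac{\sigma(x)-\sigma(-\mu)}{(x+\mu)^2}\,J_0\big(k\sqrt{\sigma(x)}\big),\tag{3}$$

where

$$\sigma(x)=\frac{Px(1+x)}{(1+T_ax)(1+T_bx)},\qquad\text{that is,}\qquad \frac1{\sigma(x)}=1+\frac1P\Big(\frac1x-\frac{\kappa^2}{1+x}\Big).$$

Define $u(\sigma)=\langle\ln^+(\sigma_{ab}/\sigma)\rangle$. The function $f=J_0(k\sqrt\sigma)$ satisfies $(\sigma f')'=-k^2f/4$, so the left side of Eq. (3) equals $1-(k^2/4)\int_0^1uf\,d\sigma$. Uniqueness of the Hankel transform gives

$$u(\sigma(x))=\int_0^1\frac{d\mu}{x+\mu}\,\frac{h(-\mu)}{h(x)}\,\frac{\mathcal D(x,-\mu)}{\mathcal D(x,x)},\qquad h(x)=e^{\gamma x}\prod_c(1+T_cx),\tag{4}$$

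with $\mathcal D(x,x')=(1+x)(1+x')-\kappa^2xx'$. From here on $c$ runs over the hidden channels only. Absorption has been included by passing to the limit. Polynomial division shows that

$$u=\int_0^1\frac{e^{-\gamma(x+\mu)}}{x+\mu}\,d\mu+e^{-\gamma x}\times(\text{rational function of }x),$$

and $u$ is of exact order $x^{-m-2}e^{-\gamma x}$ for large $x$.

Suppose that two parameter sets give the same $u(\sigma)$. Their variables $x$ and $x'$ are algebraic functions of $\sigma$. By the decay at $\sigma=1$, the absorptions $\gamma,\gamma'$ are both zero or both positive. We use the fact that an algebraic function whose exponential is algebraic is constant.

If $\gamma=\gamma'=0$, then $\ln(1+1/x)-\ln(1+1/x')$ is algebraic and hence constant. It vanishes at $\sigma=1$, so $x=x'$.

If $\gamma,\gamma'>0$, then $du/dx$ is $e^{-\gamma x}$ times a rational function. Hence $e^{\gamma x-\gamma'x'}$ is algebraic, and the limit $\sigma\to0$ gives $\gamma x=\gamma'x'$. In this common variable, the differential $du$ has exactly two nonzero residues, at $0$ and at $-\gamma$. Therefore $\gamma=\gamma'$, and again $x=x'$.

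The function $\sigma(x)$ is thus determined, and with it $P$, $\kappa$ and $\{T_a,T_b\}$. Now continue $\mathcal D(x,x)u$ to $x<-1$. There both $x+\mu$ and $\mathcal D(x,-\mu)=(1+x)(1-\mu)+\kappa^2x\mu$ are negative, so the $\mu$ integral cannot vanish. Every value $T_c<1$ therefore produces a pole at $-1/T_c$, whose order is its multiplicity. The decay at infinity gives $m$, and hence the number of ideal hidden channels. This proves (i) among the ensembles with $\beta=2$.

For $\beta=1$ we first compute the law of $s$. We write $\tau_j=1-R_j$, $x_j=R_j/\tau_j$ and $\nu=(m+3)/2$, and we let $T$ be the diagonal matrix of the hidden $T_c$. For $\gamma=0$ and $m\ge2$, the density of $(R_1,R_2)$ is $C_m|R_1-R_2|(\tau_1\tau_2)^{(m-3)/2}\Psi$, where $C_m$ depends on $m$ only and

$$\Psi=\det T^{\,\nu}\,\big\langle{}_2F_1(\nu,\nu;\nu-1;Z)\big\rangle_V,\qquad Z=(1-T)(1-V\tau V^T).\tag{5}$$

Here $\tau=\mathrm{diag}(\tau_1,\tau_2)$, $V$ is a uniformly distributed real $m\times2$ matrix with $V^TV=1$, and ${}_2F_1$ is the zonal hypergeometric function. This is Eq. (4) of [12], with the function of two arguments written as an orthogonal average [14].

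Euler's relation [14] gives

$${}_2F_1(\nu,\nu;\nu-1;Z)=\det(1-Z)^{-\nu-1}\,{}_2F_1(-1,-1;\nu-1;Z).$$

The last series contains only one-column partitions. The coefficient of the $k$th elementary symmetric function of $Z$ is $(k+1)!\,(m+1-k)!/(m+1)!$. Hence

$${}_2F_1(-1,-1;\nu-1;Z)=(m+2)(m+3)\int_0^1d\mu\,\mu(1-\mu)\det(1-\mu+\mu Z).$$

Put $\Lambda=T^{-1}$, $D=(1-T)T^{-1}(1-\mu T)^{-1}$ and $x=\mathrm{diag}(x_1,x_2)$. Then

$$\det(1-Z)=\det T\,\det\tau\,\det(x+V^T\Lambda V),$$
$$\det(1-\mu+\mu Z)=\det(1-\mu T)\,\det\tau\,\det\big(x+V^T(\Lambda-D)V\big).$$

Let $O$ be an independent Haar-distributed orthogonal $2\times2$ matrix. Up to a factor depending on $m$ only, the matrix $X=OxO^T$ has the density

$$\frac1{\det T}\int_0^1d\mu\,\mu(1-\mu)\det(1-\mu T)\Big\langle\frac{\det(K-A)}{\det K^{\,\nu+1}}\Big\rangle_V,\qquad K=X+V^T\Lambda V,\quad A=V^TDV.\tag{6}$$

We integrate this density over $X>Y=\mathrm{diag}(y_1,y_2)$, in the order of positive definite matrices and with $y_j>0$. This yields

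$$\Phi(y_1,y_2)=\mathrm{Prob}\Big\{O\,\mathrm{diag}(R_1,R_2)\,O^T>Y(1+Y)^{-1}\Big\}.\tag{7}$$

By the first two moments of the Wishart distribution,

$$\frac{\det(K-A)}{\det K^{\,\nu+1}}\propto\int_{\Omega>0}d\Omega\;e^{-\mathrm{tr}\,\Omega K}\det\Omega^{\,\nu-3/2}\Big[1-\frac{\mathrm{tr}\,\Omega A}{\nu}+\frac{\det\Omega A}{\nu(\nu-\frac12)}\Big].$$

The $X$ integration replaces $X$ by $Y$ and lowers the power of $\det\Omega$ to $(m-3)/2$. This is the Jacobian for polar coordinates of the $m\times2$ matrix $\Xi=V\Omega^{1/2}$. What remains is a Gaussian integral with weight $\exp[-\sum_{c,j}(y_j+\Lambda_c)\Xi_{cj}^2]$.

With $f_{cj}=D_c/(y_j+\Lambda_c)$, the Gaussian averages of the trace and of the determinant are $\frac12\sum_{c,j}f_{cj}$ and $\frac14\sum_{c\ne c'}f_{c1}f_{c'2}$. The bracket, multiplied by $(m+2)(m+3)$, becomes

$$(m+2)(m+3)-(m+2)\sum_{c,j}f_{cj}+\sum_{c\ne c'}f_{c1}f_{c'2}.$$

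The normalization is fixed at $T=1$, $Y=0$. In terms of $e_{cj}=1-f_{cj}$ the explicit dependence on $m$ cancels, and we obtain

$$\Phi(y_1,y_2)=\int_0^1d\mu\,\mu(1-\mu)\,\mathcal F\,\Big[6+3E_1+3E_2+E_1E_2-\sum_ce_{c1}e_{c2}\Big],\tag{8}$$

where

$$\mathcal F=e^{-\gamma(\mu+y_1/2+y_2/2)}\prod_c\frac{1-T_c\mu}{\sqrt{(1+T_cy_1)(1+T_cy_2)}},$$

$$e_{cj}=1-\frac{1-T_c}{(1-T_c\mu)(1+T_cy_j)},\qquad E_j=\gamma(1-\mu+y_j)+\sum_ce_{cj}.$$

The cases $m=0,1$ follow by decoupling channels, $T_c\to0$, and the case $\gamma>0$ follows from the defining limit. The probability (7) passes to these limits because it is monotone in $Y$ and the right side of Eq. (8) is continuous.

The function $\Phi$ fixes the law of $(R_1,R_2)$. Indeed, it is the convolution of the law of the bounded matrix in Eq. (7) with the indicator function of a cone. On positive definite matrices this is undone by one more such convolution, followed by the operator $(\det\partial)^3$ [15]. No mass lies elsewhere, since $\Phi(0,0)=1$. This proves (iii).

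The integrand of Eq. (8) is a polynomial in $\mu$ times $e^{-\gamma\mu}$, so $\Phi$ is elementary. For $\gamma=0$ it is algebraic, and $\Phi(y,y)$, which gives the distribution of the smaller reflection eigenvalue, is rational. The factor $\mathcal F$ is the channel factor $\mathcal F_{\rm O}$ of [6] for the hidden channels, at $\lambda_0=1-2\mu$ and $\lambda_j=1+2y_j$.

The hidden channels can be read off from Eq. (8). Since $e_{cj}\ge0$, we have

$$\Phi(y,1)=e^{-\gamma y/2}\prod_c(1+T_cy)^{-1/2}\Big[A_0+A_1y-\sum_c\frac{C_c}{1+T_cy}\Big].\tag{9}$$

Here $A_0>0$, $A_1\geq 0$ is positive exactly when $\gamma>0$, and $C_c\geq 0$ is positive exactly when $T_c<1$. The behavior for large $y$ gives $\gamma$ and $m$. The function $e^{\gamma y}\Phi(y,1)^2$ is rational. A value $T_c<1$ of multiplicity $k$ gives it a pole of order $k+2$ at $-1/T_c$, and it has no other poles except possibly at $-1$. Hence the law of $s$ determines $\gamma$, $m$ and all hidden $T_c$.

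Next we relate the law of $S_{ab}$ to that of an arbitrary isotropic $s$. For $z\ne0$ we consider the potential $L(z)=\langle\ln|1-S_{ab}/z|\rangle$, and we put

$$\theta=\arg z,\qquad w=\sqrt P/z,\qquad\omega=|w|^2/2 .$$

The average of $\ln|\det(1+rs)|$ vanishes, by the mean value property in the overall phase of $s$. Equation (2) therefore gives

$$L=\langle\ln|1+\mathrm{tr}\,vs+\kappa\det s|\rangle,\qquad v=\begin{pmatrix}r_a&-w/2\\-w/2&r_b\end{pmatrix}.$$

We have $\det v=\kappa-w^2/4$. The singular values of $v$ satisfy $v_1^2+v_2^2=\Sigma+\omega$ and $v_1^2-v_2^2=d\ge0$, where

$$d^2=d_0^2+2\Sigma\omega+4\kappa\omega\cos2\theta,\qquad d_0=|r_a^2-r_b^2|.\tag{10}$$

Fix $\rho_j=\sqrt{R_j}$ and write $s=e^{i\phi_0}U\,\mathrm{diag}(\rho_1,\rho_2)\,U^T$, with $\phi_0$ uniform and $U$ Haar distributed on $\mathrm{SU}(2)$. Absorb the $\mathrm{SU}(2)$ factor of the Takagi decomposition of $v$ into $U$, and define $\psi$ by $e^{2i\psi}v_1v_2=\det v$. Up to a phase, the argument of the logarithm becomes

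$$e^{-i\phi_0}+\kappa\rho_1\rho_2e^{i\phi_0}+e^{i\psi}\Big[\lambda\big(v_1\rho_1e^{i\phi_1}+v_2\rho_2e^{-i\phi_1}\big)+(1-\lambda)\big(v_2\rho_1e^{i\phi_2}+v_1\rho_2e^{-i\phi_2}\big)\Big].$$

The three angles and $\lambda=|U_{11}|^2\in[0,1]$ are independent and uniform.

We now use $\ln|\zeta|=\ln2+\langle\ln|\mathrm{Re}\,e^{-i\vartheta}\zeta|\rangle_\vartheta$ with $\vartheta$ uniform. At fixed $\vartheta$ the real part is distributed as $c_0\cos\phi_0+\lambda c_+\cos\phi_1+(1-\lambda)c_-\cos\phi_2$. With $\varpi=(R_1+R_2)/2$, the amplitudes are given by

$$c_0^2=|1+\kappa\rho_1\rho_2e^{2i\vartheta}|^2,\qquad c_\pm^2=\varpi(\Sigma+\omega)\pm\tfrac12(R_1-R_2)d+2\rho_1\rho_2\,\mathrm{Re}(e^{-2i\vartheta}\det v).$$

The sum of the last two terms has the same law as $c_\chi\ell$, where $c_\chi^2=c_+^2\cos^2\chi+c_-^2\sin^2\chi$, the angle $\chi$ is uniform, and $\ell$ is uniform on $[-1,1]$. Indeed, both variables are bounded and symmetric, and both have the $2n$th moment

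$$\frac1{2n+1}\sum_{k=0}^n\frac{(\frac12)_k(\frac12)_{n-k}}{k!\,(n-k)!}\,c_+^{2k}c_-^{2n-2k}.$$

The average over $\phi_0$ gives $\ln(c_0/2)+\mathrm{arcosh}\max(1,c_\chi|\ell|/c_0)$, and $\langle\ln c_0\rangle_\vartheta=0$. The average over $\ell$ is elementary. To state the result, we introduce $\eta$ and a unit vector $n=(n_1,n_2)\in\mathbb C^2$ by

$$\eta=\frac{1+\kappa^2R_1R_2}{\varpi}-\Sigma,\qquad n_1=\frac{R_1-R_2}{2\varpi}\,e^{2i\chi},\qquad n_2=-\frac{\rho_1\rho_2}{\varpi}\,e^{2i(\vartheta+\theta)}.$$

The phases of $n_1$ and $n_2$ are independent and uniform. With $q=c_\chi^2/c_0^2-1$ we obtain

$$L(z)=\langle\mathcal G(q)\rangle,\qquad q=\frac{\omega(1+\mathrm{Re}\,n_2)+d\,\mathrm{Re}\,n_1-\eta}{\eta+\Sigma-2\kappa\,\mathrm{Re}(n_2e^{-2i\theta})}.\tag{11}$$

Here $\mathcal G(q)=\mathrm{arsinh}\sqrt q-\sqrt{q/(1+q)}$ for $q>0$, and $\mathcal G=0$ otherwise. The denominator of $q$ is positive, and the point $R_1=R_2=0$ contributes nothing. The function $\mathcal G$ is increasing. Near zero it equals $q_+^{3/2}$ times a nonvanishing analytic function.

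The numerator of $q$ is affine in $\omega$ and $d$, and for $\kappa\neq0$ Eq. (10) allows these to be varied independently. This leads to the proof of (ii). Suppose that two isotropic laws give the same $L$. Remove the point $R_1=R_2=0$ from their difference, and regard the rest as a signed measure $\mathfrak m$ in the variable $\xi=(\eta,n)\in\mathbb R\times S^3$. No information is lost: $|n_1|$ fixes $R_2/R_1$, and at fixed $n$ the quantity $\eta=1/\varpi+\kappa^2\varpi|n_2|^2-\Sigma$ decreases strictly in $\varpi$. We assume $\mathfrak m\ne0$ and derive a contradiction.

The function

$$\omega_*(d)=\min_{\xi\in\mathrm{supp}\,\mathfrak m}\frac{\eta-d|n_1|}{1+|n_2|}\tag{12}$$

is concave and nonincreasing. It is positive at $d_0$, because for $r_a\ge r_b$

$$\varpi(\eta-d_0|n_1|)=(1-r_a^2R_1)(1-r_b^2R_2)>0 .$$

Consequently $d^2-d_0^2-2\Sigma\omega_*(d)$ has a zero at some $d>d_0$, where $\omega_*>0$. By Eq. (10), this point $(\omega_*(d),d)$ belongs to $\theta=\pi/4$. In its neighborhood, $\theta$ is an analytic function of $(\omega,d)$.

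A concave function has a second-order Taylor expansion almost everywhere. We choose such a point $d_1>0$ nearby and put $\omega_1=\omega_*(d_1)>0$. Every minimizer in Eq. (12) at $d_1$ satisfies $|n_1|/(1+|n_2|)=-\omega_*'(d_1)$, which fixes $|n_1|$, $|n_2|$ and then $\eta$. At $(\omega_1,d_1)$, the numerator of $q$ is therefore negative on the whole support except at one point $\xi_0$, where it vanishes. At this point $n_1,n_2\ge0$.

Since the phases are uniform, we may replace $n_1,n_2$ in Eq. (11) by $n_1e^{-iu_2},n_2e^{-iu_3}$. We put $u_1=d-d_1$ and $u=(u_1,u_2,u_3)$. For $(\omega,u)$ close to $(\omega_1,0)$, compactness shows that only a small neighborhood of $\xi_0$ contributes to $\int\mathcal G(q)\,d\mathfrak m=0$. There $q$ is a positive analytic multiple of $\omega-\tilde\omega$, where

$$\tilde\omega(u,\xi)=\frac{\eta-d\,\mathrm{Re}(n_1e^{-iu_2})}{1+\mathrm{Re}(n_2e^{-iu_3})}.$$

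At $u=0$ we have

$$\nabla_u\tilde\omega=-\frac{(\mathrm{Re}\,n_1,\ d_1\,\mathrm{Im}\,n_1,\ \tilde\omega\,\mathrm{Im}\,n_2)}{1+\mathrm{Re}\,n_2}.$$

Up to nonzero factors, these are the stereographic coordinates of $n$. Hence $\xi\mapsto(\tilde\omega,\nabla_u\tilde\omega)$ is a local diffeomorphism. Moreover, $\tilde\omega\ge\omega_*(d)$ on the support near $\xi_0$. Define

$$t=\omega-\omega_1-\omega_*'(d_1)u_1+C|u|^2,\qquad\varphi=\tilde\omega-\omega_1-\omega_*'(d_1)u_1+C|u|^2 .$$

For large $C$, the Taylor expansion of $\omega_*$ gives $\varphi\ge|u|^2$ on the support near $\xi_0$. All hypotheses of the lemma in the first Appendix now hold, so $\xi_0\notin\mathrm{supp}\,\mathfrak m$. This contradiction proves (ii).

Some imperfection of the antennas is necessary in (ii). For $r_a=r_b=0$, the amplitude $S_{ab}=s_{12}$ is distributed as $|U_{11}U_{21}|(\rho_1e^{i\phi_1}+\rho_2e^{i\phi_2})$. The singular values $(\frac12,\frac12)$ then give the same law as $(|\cos\phi|,0)$ with uniform $\phi$.

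It remains to find the antennas when they are unknown. We return to the Heidelberg ensemble with $\beta=1$ and $\kappa\ne0$, and we study the approach to the unitarity limit, $|z|^2=1-\epsilon$ with $\epsilon\to0$. Inverting Eq. (2) gives

$$s=t^{-1}(B-r)(1-rB)^{-1}t,\qquad1-s^\dagger s=t(1-B^\dagger r)^{-1}(1-B^\dagger B)(1-rB)^{-1}t.\tag{13}$$

Thus $|S_{ab}|^2\ge1-\epsilon$ forces $\tau_1,\tau_2=O(\epsilon)$. For $\gamma>0$ this event has exponentially small probability, by Eq. (8). For $\gamma=0$ its probability is a power of $\epsilon$, by Eq. (15) below. The law of $S_{ab}$ therefore tells the two cases apart.

Let $\gamma>0$. By the mean value property, a pair $(R_1,R_2)$ contributes to $L(z)$ only if $|S_{ab}|\ge|z|$ is possible for it. So only $\tau_j=O(\epsilon)$ matter. For these, the numerator of $q$, maximized over the phases, is

$$P(\epsilon-b_+\tau_1-b_-\tau_2)+o(\epsilon),\qquad b_\pm=\frac{1-\kappa^2\pm\sqrt{(1-\kappa^2)^2-P|1-\kappa e^{2i\theta}|^2}}{2P}.$$

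The phase average of $\mathcal G(q)$ is bounded, and it vanishes where this maximum is negative. It is at least a power of $\epsilon$ where the maximum exceeds a fixed positive multiple of $\epsilon$.

For $y_1\ge y_2>0$, the event in Eq. (7) implies $x_1>y_1$ and $x_2>y_2$. Conversely, for fixed $0<\iota<1$, these inequalities imply the event (7) at $(\iota y_1,\iota y_2)$ with a conditional probability bounded below in terms of $\iota$ and $y_1/y_2$. Equation (8) therefore yields

$$-\epsilon\ln\mathrm{Prob}\{x_1>y_1/\epsilon,\ x_2>y_2/\epsilon\}\to\gamma(y_1+y_2)/2 .$$

The region $b_+/y_1+b_-/y_2\le1$, $y_1\ge y_2$, can be covered by finitely many such quadrants with an arbitrarily small loss in the minimum of $y_1+y_2$. A quadrant just inside the region gives the matching lower bound on $L$. The minimum equals $(\sqrt{b_+}+\sqrt{b_-})^2$, so

$$\lim_{\epsilon\to0}\big[-\epsilon\ln L(z)\big]=\frac\gamma{2P}\Big(1-\kappa^2+\sqrt P\,|1-\kappa e^{2i\theta}|\Big).\tag{14}$$

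The branch points of this function in $e^{2i\theta}$ give $\kappa$ and the origin of $\theta$ modulo $\pi$. The ratio of the two coefficients then gives $P$.

For $\gamma=0$, we show in the second Appendix that $S_{ab}$ has a density $p(z)$ near the unit circle, with

$$p(z)\sim\mathrm{const}\cdot\epsilon^m\,|1-\kappa e^{2i\theta}|^{-m-3}.\tag{15}$$

This gives $m$, $\kappa$ and the origin of $\theta$ modulo $\pi$. We show there as well that the corrections up to relative order $\epsilon^3$ give $\Sigma$, whatever the hidden channels are.

We can now complete the proof of (i). By Eqs. (14) and (15), the law of $S_{ab}$ is not rotation invariant for $\beta=1$ and $\kappa\ne0$, whereas it is for $\beta=2$. This determines $\beta$. For $\beta=1$, the behavior at the unitarity limit determines $\{T_a,T_b\}$. It also determines the unknown phase factor up to a sign, which is immaterial because the law is even. Result (ii) then gives the law of $s$, and Eq. (9) gives the remaining parameters.

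We checked Eq. (8) against three independently known cases. For ideal hidden channels and $\gamma=0$ it gives $[(1+y_1)(1+y_2)]^{-m/2}$, as required by the circular ensemble. For one hidden channel and $\gamma=0$ it gives $\Phi(y,y)=1-T^2y(1+y)/(1+Ty)^2$, which also follows by direct integration of the Poisson kernel. For $m=0$ and $\gamma\to0$ at fixed $\gamma Y$, it gives

$$e^{-\gamma\,\mathrm{tr}Y/2}\big(1+\gamma\,\mathrm{tr}Y/2+\gamma^2\det Y/6\big),$$

in agreement with the Laguerre ensemble of [16].

In summary, within the family specified in (i), no two different sets of channels produce the same distribution of $S_{ab}$. In particular, absorption and finitely many fictitious channels are never exactly interchangeable. For reciprocal systems with known imperfect antennas, the transmission statistics fix the reflection statistics under the sole assumption of isotropy. These are uniqueness statements, and we give no stability estimate for finite data. For $\beta=1$ we have not decided whether (i) holds with a perfect antenna, or when only the cross section or only the two marginal distributions of [6] are known.

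## Appendix: Local uniqueness for the integral transform

The following lemma belongs to the family of support theorems for analytic Radon transforms [17,18]. We include a proof because our kernel is not concentrated on a hypersurface. It uses Holmgren's duality argument and Ovsyannikov's iteration [19].

**Lemma.** *Let $\varphi(u,\xi)$ and $k(t,u,\xi)$ be real analytic near $t=0$, $u=0\in\mathbb R^3$, $\xi=\xi_0\in\mathbb R^4$. At this point let $\varphi=0$ and $k\ne0$, and let $\xi\mapsto(\varphi,\nabla_u\varphi)$ have nonzero Jacobian. Let $\mathfrak m$ be a finite signed measure on a small closed ball around $\xi_0$. Assume that on its support $\varphi(u,\xi)\ge|u|^2$ for all small $u$, and $\varphi(0,\xi)>0$ unless $\xi=\xi_0$. If $\int(t-\varphi)_+^{3/2}k\,d\mathfrak m=0$ for all small $t,u$, then $\xi_0\notin\mathrm{supp}\,\mathfrak m$.*

Suppose that $\xi_0$ lies in the support. Then $\nabla_u\varphi(0,\xi_0)=0$. We use $\tau=\varphi$, $u$ and $p=\nabla_u\varphi$ as analytic coordinates in place of $(u,\xi)$, and write $F_{ij}(\tau,u,p)=\partial_{u_i}\partial_{u_j}\varphi$. For small $t_0>0$, let $I[\,\cdot\,]$ denote integration against $du\,d\mathfrak m$ over $\{\varphi<t_0\}$. On the support, this set has $|u|^2<t_0$, and it shrinks to $(0,\xi_0)$ as $t_0\to0$.

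Convolution with $t_+^{-1/2}$ raises the exponent $3/2$ to $2$. It replaces $k$ by the nonvanishing analytic function

$$\int_0^1\lambda^{3/2}(1-\lambda)^{-1/2}\,k\big(\varphi+\lambda(t-\varphi),u,\xi\big)\,d\lambda .$$

Three $t$ derivatives then give $\int[k_0\,\delta(t-\varphi)+k_1\,\Theta(t-\varphi)]\,d\mathfrak m=0$, with analytic $k_0\ne0$ and $k_1$. Hence, for every continuous $\chi(t,u)$,

$$I\Big[k_0\,\chi(\tau,u)+\int_\tau^{t_0}k_1(t,\tau,u,p)\,\chi(t,u)\,dt\Big]=0.\tag{16}$$

Next, let $\psi(\tau,u,p)$ be a $C^1$ vector field that vanishes at $\tau=t_0$. For fixed $\xi$, its extension by zero is Lipschitz in $u$ and has compact support. The divergence theorem gives

$$I\Big[\sum_i\Big(p_i\partial_\tau+\partial_{u_i}+\sum_jF_{ij}\partial_{p_j}\Big)\psi_i\Big]=0.\tag{17}$$

Fix $\varrho>0$ such that $k_0^{\pm1}$, $k_1$ and $F_{ij}$ are holomorphic and bounded on the polydisc of radius $\varrho$. Let $f(\tau,u,p)$ be continuous in $\tau\in[0,t_0]$ and holomorphic in $(u,p)$. Put $\chi=(f/k_0)|_{p=0}$. By successive divided differences in $p_1,p_2,p_3$, write $f-k_0\chi=\sum_ip_if_i$, and set $\psi_i=-\int_\tau^{t_0}f_i\,d\tau'$.

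The sum of the integrands in Eqs. (16) and (17) is then $f+\mathcal Vf$, where $\mathcal V$ is a linear Volterra operator containing at most one derivative in $(u,p)$. For the supremum norms on polydiscs of radii $\varrho/2\le\varrho'<\varrho''\le\varrho$, Cauchy's estimate gives

$$\|\mathcal Vf(\tau)\|_{\varrho'}\le\frac C{\varrho''-\varrho'}\int_\tau^{t_0}\|f(\tau')\|_{\varrho''}\,d\tau',$$

with $C$ independent of $t_0$. Dividing the interval of radii into $j$ equal steps, we find

$$\|\mathcal V^jg\|_{\varrho/2}\le\frac{(2Cjt_0/\varrho)^j}{j!}\,\sup_\tau\|g\|_\varrho\le\Big(\frac{2eCt_0}{\varrho}\Big)^j\sup_\tau\|g\|_\varrho .$$

Choose $t_0$ so small that $2eCt_0<\varrho$ and that the domain of $I$ lies in the polydisc of radius $\varrho/4$. The Neumann series then solves $f+\mathcal Vf=g$ for every polynomial $g(\tau,u,p)$. Hence $I[g]=0$ for all polynomials. By the Weierstrass theorem, $du\,d\mathfrak m$ vanishes on $\{\varphi<t_0\}$. This set is a neighborhood of $(0,\xi_0)$, a contradiction. ∎

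## Appendix: Expansion at the unitarity limit without absorption

Let $\beta=1$, $\gamma=0$ and $\kappa\ne0$. Relative to its law in the circular ensemble, $B$ has the density $P^\nu|\Delta|^{-2\nu}\Psi$, where $\Delta=\det(1-rB)$. The first two factors are the Poisson kernel of the antennas. We need only that $\Psi$ is positive and analytic in $\tau_1\tau_2$ and $R_1R_2-1$ near zero. For $m\ge2$ this follows from Eq. (5). For $m=1$ we have $R_1=1$, and $\Psi$ is the phase average of the Poisson kernel of one channel, which is analytic in $R_2$. For $m=0$ we have $\Psi=1$.

Write

$$B=e^{i\theta}\begin{pmatrix}\alpha&\sqrt\sigma\\\sqrt\sigma&\alpha'\end{pmatrix},\qquad\sigma=1-\epsilon,\quad\delta=\sigma-\alpha\alpha',\quad\varrho=1-|\alpha|^2,\quad\varsigma=\varrho-\sigma,$$

and define $\zeta$ by $\alpha'+\delta\bar\alpha=\varsigma\zeta$. Then

$$\alpha'=\frac{\varsigma\zeta-\sigma\bar\alpha}\varrho,\qquad\delta=\frac{\sigma-\alpha\varsigma\zeta}\varrho,\qquad\det(1-BB^\dagger)=\frac{\varsigma^2(1-|\zeta|^2)}\varrho .$$

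In the circular ensemble, $B$ has a density proportional to $\det(1-BB^\dagger)^{(m-3)/2}$ for $m\ge2$. Changing variables from $\alpha'$ to $\zeta$ gives

$$p(z)=\mathrm{const}\cdot\epsilon^m\big\langle\varrho^{1-\nu}|\Delta|^{-2\nu}\Psi\big\rangle.\tag{18}$$

In this average $\alpha$ and $\zeta$ are independent and have uniform phases. The variable $\lambda=|\alpha|^2/\epsilon$ has density $m(1-\lambda)^{m-1}$, and $|\zeta|^2$ has density proportional to $(1-|\zeta|^2)^{(m-3)/2}$, so that $\langle|\zeta|^2\rangle=2/(m+1)$. The formula holds for $m=1$ with $|\zeta|=1$, and for $m=0$ with $\lambda=1$ and $\varsigma=0$. As $\epsilon\to0$ we have $\Delta\to1-\kappa e^{2i\theta}$, which proves Eq. (15).

In this Appendix we put $x=e^{-i\theta}$ and $\ell=r_a\alpha+r_b\alpha'$. Then

$$\Delta=1-\ell/x-\kappa\delta/x^2,\qquad\bar\Delta=1-\bar\ell x-\kappa\bar\delta x^2 .$$

By Eq. (13),

$$\tau_1\tau_2=\frac{P\det(1-BB^\dagger)}{\Delta\bar\Delta},\qquad R_1R_2-1=\frac{|\det(B-r)|^2}{\Delta\bar\Delta}-1=\frac{N_1/x+N_0+\bar N_1x}{\Delta\bar\Delta},$$

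where

$$N_1=r_aT_b(\alpha+\delta\bar\alpha')+r_bT_a(\alpha'+\delta\bar\alpha),\qquad N_0=(1-\kappa^2)(|\delta|^2-1)+(r_b^2-r_a^2)(|\alpha|^2-|\alpha'|^2).$$

Let $f(\epsilon,x)$ be the ratio of $p$ to its leading term (15). For small $\epsilon$, the integrand of $f$ is holomorphic in $x$ on the unit disc with two small discs around $\pm\sqrt\kappa$ removed. The law of $S_{ab}$ therefore determines the Taylor coefficients of $f$ at $x=0$. We compute $\sigma^{\nu+1}$ times the coefficient of $x^2$, using the average

$$[\![F]\!]=\sigma^{\nu+1}\langle\varrho^{1-\nu}\delta^{-\nu-1}F\rangle=\big\langle\varrho^2(1-\alpha\varsigma\zeta/\sigma)^{-\nu-1}F\big\rangle .$$

Like the circular ensemble, this average is invariant under $\alpha\leftrightarrow\alpha'$ and under $(\alpha,\alpha')\to(e^{i\phi}\alpha,e^{-i\phi}\alpha')$.

The constant term of $\Psi$ contributes $-(\nu^2/\kappa)[\![\,|\ell|^2]\!]$, together with terms that depend only on $m$, $\kappa$ and $\epsilon$. In particular, $\ell^2$ may be replaced by $2\kappa\alpha\alpha'$. By symmetry $[\![\,|\ell|^2]\!]=\Sigma[\![\,|\alpha|^2]\!]$, and

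$$[\![\,|\alpha|^2]\!]=\langle\varrho^2|\alpha|^2\rangle=\frac\epsilon{m+1}-\frac{4\epsilon^2}{(m+1)(m+2)}+\frac{6\epsilon^3}{(m+1)(m+2)(m+3)}.\tag{19}$$

Since $\tau_1\tau_2=O(x^2)$ and $R_1R_2-1=O(x)$, the rest of $\Psi$ contributes a linear combination, with coefficients independent of $\epsilon$, of

$$[\![\det(1-BB^\dagger)]\!],\qquad[\![N_0]\!],\qquad[\![N_1\ell/\delta]\!],\qquad[\![N_1\bar\ell\,]\!],\qquad[\![N_1^2/\delta]\!].$$

The two symmetries reduce these to four averages. Put

$$J=\langle\varrho\varsigma^2\rangle=\frac m{m+2}\Big(\epsilon^2-\frac{\epsilon^3}{m+3}\Big).$$

Averaging over the phase of $\zeta$ gives

$$[\![\det(1-BB^\dagger)]\!]=\frac{m-1}{m+1}J,\qquad[\![\varsigma\zeta\alpha/\delta]\!]=0,\qquad[\![\varsigma\zeta\bar\alpha']\!]=\frac{2J}{m+1},$$

$$[\![\,|\delta|^2-1]\!]=\big\langle\sigma^2-\varrho^2-\nu|\alpha|^2\varsigma^2|\zeta|^2\big\rangle=\frac{(m+3)J-2m\epsilon}{m+1}.$$

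The hidden channels thus enter only through multiples of $\epsilon$ and $J$. Both are annihilated by the functional that adds $m+3$ times the coefficient of $\epsilon^3$ to the coefficient of $\epsilon^2$. On the expression (19), this functional takes the nonzero value $2/[(m+1)(m+2)]$. Since $m$ and $\kappa$ are known from Eq. (15), it determines $\Sigma$, and hence $\{T_a,T_b\}$. ∎

---

[1] J. J. M. Verbaarschot, H. A. Weidenmüller, and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[2] P. A. Mello, P. Pereyra, and T. H. Seligman, Ann. Phys. **161**, 254 (1985).

[3] P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[4] P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. B **55**, 4695 (1997).

[5] Y. V. Fyodorov, D. V. Savin, and H.-J. Sommers, J. Phys. A **38**, 10731 (2005).

[6] S. Kumar, A. Nock, H.-J. Sommers, T. Guhr, B. Dietz, M. Miski-Oglu, A. Richter, and F. Schäfer, Phys. Rev. Lett. **111**, 030403 (2013); arXiv:1304.5284.

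[7] A. Nock, S. Kumar, H.-J. Sommers, and T. Guhr, Ann. Phys. **342**, 103 (2014); arXiv:1307.4739.

[8] S. Kumar, B. Dietz, T. Guhr, and A. Richter, Phys. Rev. Lett. **119**, 244102 (2017); arXiv:1711.08320.

[9] N. Gluth and T. Guhr, arXiv:2609.37696; N. Gluth, A. Aldabag, and T. Guhr, arXiv:2609.37724.

[10] S. Köhnes, J. Che, B. Dietz, and T. Guhr, arXiv:2603.12068; S. Köhnes and T. Guhr, arXiv:2610.25103.

[11] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[12] A. Jarosz, P. Vidal, and E. Kanzieper, Phys. Rev. B **91**, 180203(R) (2015); arXiv:1412.7970.

[13] S. Hemmady, X. Zheng, J. Hart, T. M. Antonsen, E. Ott, and S. M. Anlage, arXiv:cond-mat/0512131.

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982), Chap. 7.

[15] J. Faraut and A. Korányi, *Analysis on Symmetric Cones* (Oxford University Press, 1994), Chap. VII.

[16] C. W. J. Beenakker and P. W. Brouwer, arXiv:cond-mat/9908325.

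[17] R. S. Strichartz, Amer. Math. Monthly **89**, 377 (1982).

[18] J. Boman and E. T. Quinto, Duke Math. J. **55**, 943 (1987).

[19] L. V. Ovsyannikov, Soviet Math. Dokl. **6**, 1025 (1965).
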